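# HIDDEN CONVEXITY OF THE UNCOVERED VOLUME IN THE PROBLEM OF COVERING A REGION WITH BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering a region with identical balls of minimum radius can be modeled by requiring the uncovered volume $G$ to vanish. We ask where the nonconvexity of $G$ comes from. We prove that if every $d$ out of $d+1$ balls in $\mathbb R^d$ have a common point, then the $d$-th root of the volume of the cavity they enclose is a convex function of their centers and radii. This follows from a reversed Brunn–Minkowski inequality for complete simplicial fans. Consequently, when the region is a convex polytope, $G^{1/d}$ is convex near every configuration in which each hole touches exactly $d+1$ balls and facets. At such configurations, KKT points of the problem with a feasibility tolerance are local minimizers, and the radius lost to the tolerance obeys an asymptotically sharp bound. In the plane, the Hessian of the area of a simply connected hole bounded by $k$ transversal circular arcs, with respect to their centers and radii, has exactly $k-3$ negative eigenvalues. Finally, for radii close to its covering radius, $A_d^*$ minimizes the uncovered volume among nearby periodic configurations of the same density and, if $d\le5$, among all lattices of the same density.

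**Keywords:** Covering problem, hidden convexity, reversed Brunn–Minkowski inequality, shape Hessian.

**AMS subject classification:** 52C17, 52A40, 49Q10, 90C26

## 1. Introduction.

This work concerns the volume $G(\boldsymbol x,r)$ of the part of a region $A\subset\mathbb R^d$ that is missed by $m$ balls $B(x_i,r)$. Birgin, Laurain, Massambone, and Santana [4] formulate the planar covering problem as the minimization of $r$ subject to $G=0$. They compute $\nabla G$ by shape calculus and run an Augmented Lagrangian method from many initial guesses. Each successful run ends at an approximate KKT point where $G$ is small but positive. Since $G$ is nonconvex, and $\nabla G$ vanishes at every feasible point where it exists, it is not clear what such a point certifies. This suggests a question about the constraint itself: *which holes of the uncovered set make $G$ nonconvex?*

In [6, 8] first derivatives of the volume of a union of balls are computed. In [5] the Hessian of $G$ is obtained in the plane and used in a Newton method. In [1] a variation formula is given for the volume of a simplex with spherical faces, and in [16] the convex hull of the bounded "hollow" enclosed by $d+1$ convex sets is shown to be a simplex. In [21] convexity of the volume of one clipped ball in its squared radius is used for Kneser–Poulsen inequalities. For exact lattice coverings, convexity within a fixed Delone triangulation is classical; see [19]. We know of no earlier result on the convexity of the volume of a hole as the balls around it move.

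The closest inequalities are the reversed Brunn–Minkowski inequalities for coconvex sets, due to Khovanskiĭ and Timorin [15], Milman and Rotem [17], and Schneider [18]; see also [10]. There, one moving set is removed from a fixed cone. A hole in a covering has no such cone, because all its walls move and may be curved.

In the present work we show that a hole with $d+1$ walls is never a source of nonconvexity, whatever its size and shape. The main observation is that the centers of the balls determine a complete fan along whose cones the balls can be swept without entering the hole. For sets invariant under such sweeping, a reversed Brunn–Minkowski inequality can be proved by slicing. In the plane we also treat holes with more sides, and find that each additional arc produces exactly one direction of negative curvature.

Section 2 contains the main statements. The convexity results are proved in Section 3 and the planar index formula in Section 4. Section 5 applies convexity to KKT points and to lattices, and Section 6 lists what remains open.

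**Notation.** Balls $B(x,r)$ are open, $\mathrm{Vol}$ is Lebesgue measure, and sums of sets are Minkowski sums. Families of sets are added and scaled member by member. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite.

## 2. The continuous problem.

Let $d\ge2$ and let $A\subset\mathbb R^d$ be the interior of a convex polytope. For $w=(\boldsymbol x,r)$, with $\boldsymbol x=\{x_i\}_{i=1}^m$ and $r>0$, set

$$F(w):=\overline A\setminus\bigcup_{i=1}^mB(x_i,r),\qquad G(w):=\mathrm{Vol}(F(w)).$$

We call $w$ a *covering* if $G(w)=0$, that is, if the closed balls cover $\overline A$. The problem of [4] is

$$\text{Minimize } r\ \text{ subject to }\ G(\boldsymbol x,r)=0.\tag{2.1}$$

The *walls* are the $m$ balls and the open half-spaces lying beyond the facets of $A$, so $F(w)$ is the complement of their union. The *holes* are the connected components of $F(w)$. They are compact, and finite in number because $F(w)$ is semialgebraic. A wall *touches* a hole if its closure meets the hole. Every hole is touched by at least $d+1$ walls; see the proof of Lemma 3.1.

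We call $w$ *simplicial* if every hole is touched by exactly $d+1$ walls. For a covering, the holes are the points of $\overline A$ at distance exactly $r$ from the nearest center, and the condition says that each lies on the boundaries of exactly $d+1$ walls.

A family $W=(W_0,\dots,W_d)$ of subsets of $\mathbb R^d$ is *linked* if every $d$ of its members have a common point. The *cavity* $C(W)$ of a linked family of open convex sets is the union of the bounded components of $\mathbb R^d\setminus\bigcup_iW_i$. It may be empty. Minkowski combinations of linked families are linked.

**Theorem 2.1.** *Let $W$ and $W'$ be linked families in $\mathbb R^d$. Suppose that, for each $i$, the sets $W_i,W_i'$ are either two open balls or two open half-spaces with the same outward normal. Then, for $0<t<1$,*

$$\mathrm{Vol}\big(C((1-t)W+tW')\big)^{1/d}\le(1-t)\,\mathrm{Vol}(C(W))^{1/d}+t\,\mathrm{Vol}(C(W'))^{1/d}.\tag{2.2}$$

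A Minkowski combination of balls is obtained by combining centers and radii, so (2.2) is convexity in these parameters. Positively homothetic families give equality, hence no smaller positive exponent works. By contrast, the classical Brunn–Minkowski inequality makes the $d$-th root of the volume of a nonempty intersection of balls concave.

**Theorem 2.2.** *If $\bar w$ is simplicial, then $G^{1/d}$, and hence $G$, is convex in $(\boldsymbol x,r)$ on a neighborhood of $\bar w$.*

This includes coverings $\bar w$, at which $G$ need not be twice differentiable.

Now let $d=2$. A *curvilinear $k$-gon*, $k\ge3$, is a Jordan domain $U$ with $k$ sides meeting at interior angles in $(0,\pi)$. Each side is either a segment of a fixed line or an arc of a circle whose disk lies locally outside $U$. We give each arc its own center and radius. The corners are transversal intersections, so the area $a$ of $U$ is a smooth function of these parameters.

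**Theorem 2.3.** *For a curvilinear $k$-gon, the index of $\nabla^2a$ is at most $k-3$. If all sides are arcs, then:*

*(i) $\nabla^2a$ has exactly $k-3$ negative, $2$ zero, and $2k+1$ positive eigenvalues, and its kernel consists of the translations;*

*(ii) if every arc has aperture less than $\pi$, the Hessian with respect to the centers alone also has index exactly $k-3$.*

Suppose that the holes of $w$ are closures of curvilinear polygons with $k_1,\dots,k_p$ sides. Suppose also that each corner lies on the boundaries of exactly two walls, and every other boundary point on the boundary of exactly one. Near $w$, the function $G$ is then the sum of their areas, and Theorem 2.3 gives

$$\operatorname{index}\nabla^2G(w)\le\sum_{j=1}^p(k_j-3).$$

## 3. Proof of convexity.

We first describe cavities, then prove an inequality in which the sets need not be convex, and then apply it to balls.

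### 3.1. Structure of a cavity.

The inclusion of the cavity in a simplex, which is part of the next lemma, appears for compact sets in [16].

**Lemma 3.1.** *Let $W_0,\dots,W_d\subset\mathbb R^d$ be nonempty, open and convex, and let $Y$ be the complement of their union.*

*(i) Suppose that $W$ is linked. Choose $p_j\in\bigcap_{i\ne j}W_i$ and let $S=\operatorname{conv}\{p_0,\dots,p_d\}$. Let $y\in Y$, and choose $u_i$ with $u_i\cdot(z-y)>0$ for all $z\in W_i$. The following are equivalent:*

$$\text{(a) } y\in S;\qquad\text{(b) } y\in C(W);\qquad\text{(c) } 0\in\operatorname{conv}\{u_0,\dots,u_d\}.$$

*When they hold, the $u_i$ span $\mathbb R^d$. In particular, $C(W)=S\cap Y$.*

*(ii) If $Y_0$ is a nonempty, compact, relatively open subset of $Y$, then $W$ is linked and $C(W)=Y_0$.*

*Proof.* (i) Every point of $\partial S$ lies in the convex hull of $d$ of the $p_j$, hence in some $W_i$. So a component of $Y$ that meets $S$ stays in $S$, and (a) implies (b).

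If (c) fails, there is $e$ with $u_i\cdot e<0$ for all $i$. The ray $y+\mathbb R_+e$ then lies in $Y$, so (b) fails.

Assume (c). The matrix $M_{ij}=u_i\cdot(p_j-y)$ has positive off-diagonal entries and a nonzero, nonnegative left null vector. Apply the Perron–Frobenius theorem to $M+cI$ with $c$ large. It shows that $M$ has rank $d$ and a positive right null vector $\mu$, which we normalize to have sum $1$. Hence the $u_i$ span $\mathbb R^d$. The equation $M\mu=0$ says that $\sum_j\mu_jp_j-y$ is orthogonal to every $u_i$, which gives (a).

(ii) The compact subset $Y\cup\{\infty\}$ of the $d$-sphere is disconnected. By Alexander duality in Čech cohomology [20, Ch. 6], the rank of $\tilde H_{d-1}(\bigcup_iW_i)$ is one less than the rank of the group of locally constant integer functions on $Y\cup\{\infty\}$. It is therefore positive.

By the nerve theorem [12, Cor. 4G.3], $\bigcup_iW_i$ is homotopy equivalent to its nerve. The only simplicial complex on at most $d+1$ vertices with $\tilde H_{d-1}\ne0$ is the boundary of the $d$-simplex, and there the rank is one. So $W$ is linked, fewer than $d+1$ sets would not suffice, and $Y_0$ is the only nonempty open and closed subset of $Y\cup\{\infty\}$ that omits $\infty$. The set $C(W)=S\cap Y$ is open and closed, omits $\infty$, and contains $Y_0$. Hence it equals $Y_0$. ∎

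### 3.2. A reversed Brunn–Minkowski inequality for complete fans.

In this subsection $d\ge1$. Let $v_0,\dots,v_d$ span $\mathbb R^d$ and have sum zero, and put

$$T_i:=\operatorname{cone}\{v_j: j\ne i\}.$$

Write $z=\sum_jz_jv_j$, where the $z_j$ are determined up to a common additive constant. Then $z\in T_i$ exactly when $z_i=\min_jz_j$. Thus the cones $T_i$ cover $\mathbb R^d$.

A linked family $K$ of open sets is *admissible* if $K_i+T_i=K_i$ for all $i$. Sums and positive multiples of admissible families are admissible. We write

$$H(K):=\mathbb R^d\setminus\bigcup_{i=0}^dK_i.$$

This set is compact. Indeed, if $p_j\in\bigcap_{i\ne j}K_i$ and $z\in H(K)$, then $z-p_j\notin T_i$ for $i\neq j$, so $z-p_j\in T_j$. As $j$ varies, this bounds all differences $z_i-z_j$.

**Theorem 3.2.** *If $K$ and $L$ are admissible for the same fan, then*

$$\mathrm{Vol}(H(K+L))^{1/d}\le\mathrm{Vol}(H(K))^{1/d}+\mathrm{Vol}(H(L))^{1/d}.\tag{3.1}$$

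The proof is an induction in the style of the classical slicing proofs of the Brunn–Minkowski inequality. The slices are the superlevel sets of chord length, as in Blaschke's shaking, and they turn out to be sets of the same type in one dimension less.

*Proof.* The statement is invariant under linear isomorphisms, so we take $v_0=(0,\dots,0,1)$. If $d=1$, then $K_0=(-\infty,\alpha)$ and $K_1=(\beta,\infty)$ with $\alpha>-\infty$ and $\beta<\infty$. The length of $H(K)$ is $(\beta-\alpha)_+$, which is subadditive.

Let $d\ge2$, and let $\mathrm{pr}$ be the projection onto the first $d-1$ coordinates. The vectors $\mathrm{pr}\,v_1,\dots,\mathrm{pr}\,v_d$ span $\mathbb R^{d-1}$ and have sum zero. For $t\ge0$, define

$$K_j^t:=\mathrm{pr}\big((K_0+tv_0)\cap K_j\big),\qquad j=1,\dots,d.$$

These sets are open. Since $-v_0=v_1+\dots+v_d\in T_0$, they increase with $t$. Any $d-1$ of them have a common point, because $K$ is linked. For $k\notin\{0,j\}$, both $K_0$ and $K_j$ are stable under adding nonnegative multiples of $v_k$. Hence $K^t$ is admissible in $\mathbb R^{d-1}$ for the projected vectors.

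Consider a line $\{(y,s):s\in\mathbb R\}$. It meets $K_0$ in a set $\{s<\alpha(y)\}$ and $K_1\cup\dots\cup K_d$ in a set $\{s>\beta(y)\}$. We have $\alpha(y)>-\infty$, because $-v_0$ is interior to $T_0$. We also have $\beta(y)<\infty$. Indeed, $v_0\notin T_0$, so for large $s$ the vector $(y,s)-p_0$ lies in some $T_j$ with $j\ge1$.

It follows that $y\in H(K^t)$ exactly when $\beta(y)-\alpha(y)\ge t$. By Fubini's theorem,

$$\mathrm{Vol}(H(K))=\int_{\mathbb R^{d-1}}(\beta-\alpha)_+\,dy=\int_0^\infty\mathrm{Vol}_{d-1}(H(K^t))\,dt.\tag{3.2}$$

Put $f_K(t):=\mathrm{Vol}_{d-1}(H(K^t))^{1/(d-1)}$, which is nonincreasing. Directly from the definition, $(K+L)_j^{s+t}\supset K_j^s+L_j^t$. The induction hypothesis therefore gives

$$f_{K+L}(s+t)\le f_K(s)+f_L(t)\qquad\text{for all }s,t\ge0.$$

Let $\ell_K(\tau)$ be the length of the interval $\{t\ge0:f_K(t)>\tau\}$, and fix $\theta\in(0,1)$. If $s>\ell_K(\theta\tau)$ and $t>\ell_L((1-\theta)\tau)$, then $f_{K+L}(s+t)\le\tau$. Thus

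$$\ell_{K+L}(\tau)\le\ell_K(\theta\tau)+\ell_L((1-\theta)\tau).$$

Multiplying by $(d-1)\tau^{d-2}$, integrating over $\tau>0$, and using (3.2), we obtain

$$\mathrm{Vol}(H(K+L))\le\theta^{1-d}\,\mathrm{Vol}(H(K))+(1-\theta)^{1-d}\,\mathrm{Vol}(H(L)).$$

The infimum of the right-hand side over $\theta$ is the $d$-th power of the right-hand side of (3.1). ∎

### 3.3. Balls and half-spaces.

*Proof of Theorem 2.1.* Suppose first that all the sets are balls. Write $\bar W=(1-t)W+tW'$, with centers $\bar x_i$. We may assume that $C(\bar W)\ne\emptyset$.

For $y\in C(\bar W)$, the vectors $u_i=\bar x_i-y$ satisfy the hypothesis of Lemma 3.1(i). Hence the $\bar x_i$ are affinely independent and $y$ lies in their convex hull. Let $b_0,\dots,b_d$ be the barycentric coordinate functions of this simplex, and take the fan defined by

$$v_j:=-\nabla b_j.$$

For every $y\in C(\bar W)$ and $j\ne i$, we have

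$$(\bar x_i-y)\cdot v_j=b_j(y)-b_j(\bar x_i)=b_j(y)\ge0.$$

So $(\bar x_i-y)\cdot(z-y)>0$ for all $z\in\bar W_i+T_i$, and in particular $y\notin\bar W_i+T_i$. The families $K_i=W_i+T_i$ and $L_i=W_i'+T_i$ are admissible, and we have shown that

$$C(\bar W)\subset H((1-t)K+tL).\tag{3.3}$$

On the other hand, the $K_i$ are open and convex, and points $p_j$ chosen for $W$ also serve for $K$. Since $H(K)$ is bounded, Lemma 3.1(i) applied to $K$ gives $H(K)\subset S$. Therefore

$$H(K)\subset S\setminus\bigcup_iW_i=C(W),$$

and likewise $H(L)\subset C(W')$. Now (2.2) follows from (3.3) and Theorem 3.2 applied to $(1-t)K$ and $tL$.

In the general case, replace each half-space $\{n\cdot y>c\}$, $\|n\|=1$, by the ball $B((c+\varrho)n,\varrho)$. This ball depends affinely on $c$ and increases to the half-space as $\varrho\to\infty$. Points $p_j$ chosen for $W$, $W'$, and $\bar W$ remain valid for large $\varrho$. By the formula $C=S\cap Y$, the three approximating cavities decrease to the original ones, and (2.2) passes to the limit. ∎

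### 3.4. From cavities to the constraint.

*Proof of Theorem 2.2.* Let $F_1,\dots,F_p$ be the holes of $\bar w$. For each $a$, let $W^a(w)$ be the family formed, at the configuration $w$, by the $d+1$ walls that touch $F_a$ at $\bar w$. Let $Y_a(w)$ be the complement of the union of this family.

The set $D$ of configurations for which all the $W^a(w)$ are linked is open and convex. On $D$, define

$$\Phi(w):=\sum_{a=1}^p\mathrm{Vol}\big(C(W^a(w))\big).\tag{3.4}$$

By Theorem 2.1, $\Phi^{1/d}$ is the $\ell^d$-norm of a vector of nonnegative convex functions, so it is convex on $D$. It remains to prove that $\bar w\in D$ and that $G=\Phi$ near $\bar w$.

Choose bounded open sets $O_a\supset F_a$ with disjoint closures, such that $O_a$ is at positive distance from all walls outside $W^a(\bar w)$. Then $Y_a(\bar w)\cap\overline{O_a}=F_a$. By Lemma 3.1(ii), $W^a(\bar w)$ is linked and its cavity is $F_a$. Let $S_a$ be an associated simplex as in Lemma 3.1(i). At $\bar w$ the following hold:

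- the compact set $\overline A\setminus\bigcup_aO_a$ is covered by the walls;
- the compact sets $\partial O_a$ and $S_a\setminus O_a$ are covered by the walls of $W^a$;
- each vertex of $S_a$ lies in the $d$ walls prescribed for it;
- the walls outside $W^a$ are at positive distance from $O_a$.

These properties persist for $w$ near $\bar w$. The first and last show that $F(w)$ is the disjoint union of the sets $Y_a(w)\cap O_a$. Since $\partial O_a$ is covered, $Y_a(w)\cap O_a\subset C(W^a(w))$. Since $S_a\setminus O_a$ is covered, the reverse inclusion holds by Lemma 3.1(i). Hence $G(w)=\Phi(w)$. ∎

## 4. Second-order analysis of planar holes.

We identify $\nabla^2a$ with a restriction of the Wirtinger form $\int(\eta'^2-\eta^2)$. The link between this form and area is classical. Signatures of the area form for straight-sided polygons with prescribed side directions were computed by Bavard and Ghys [2]; see also [14].

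*Proof of Theorem 2.3.* Orient $\partial U$ counterclockwise and number its sides periodically. Side $i$ has aperture $\phi_i<2\pi$, with $\phi_i=0$ for a segment. It ends at the corner $z_i$, whose interior angle is $\theta_i$. The total turning is $\sum(\pi-\theta_i)-\sum\phi_i=2\pi$, so

$$\sum_{i=1}^k(\phi_i+\theta_i)=N\pi,\qquad N:=k-2.$$

Let $n(s)=(\cos s,-\sin s)$ and $\epsilon_i=(-1)^i$. The unit normal pointing into $U$ turns clockwise by $\phi_i$ along side $i$. At $z_i$ it turns counterclockwise by $\pi-\theta_i$, which amounts to a clockwise turn by $\theta_i$ and a change of sign. Hence there are consecutive intervals $I_i=[\alpha_i,\beta_i]$ and $J_i=[\beta_i,\alpha_{i+1}]$, of lengths $\phi_i$ and $\theta_i$, such that the normal on side $i$ is $\epsilon_in(s)$ for $s\in I_i$. An arc is then parameterized by $x_i+\epsilon_ir_in(s)$.

Move the parameters with constant velocities $\delta x_i,\delta r_i$. Dots denote derivatives along this motion, and primes denote derivatives in $s$. Put

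$$\eta_i(s):=\delta x_i\cdot n(s)+\epsilon_i\delta r_i,\qquad\zeta_i(s):=\dot z_i\cdot n(s),$$

with $\eta_i:=0$ for a segment. For an arc, differentiating $z_i=x_i+\epsilon_ir_in(\beta_i)$ and $z_{i-1}=x_i+\epsilon_ir_in(\alpha_i)$ gives

$$\begin{aligned}\zeta_i(\beta_i)&=\eta_i(\beta_i),&\zeta_i'(\beta_i)-\eta_i'(\beta_i)&=\epsilon_ir_i\dot\beta_i,\\ \zeta_{i-1}(\alpha_i)&=\eta_i(\alpha_i),&\zeta_{i-1}'(\alpha_i)-\eta_i'(\alpha_i)&=\epsilon_ir_i\dot\alpha_i.\end{aligned}\tag{4.1}$$

The two equalities on the left also hold for a segment, since its endpoints slide along a fixed line. Thus the function $\eta$ equal to $\eta_i$ on $I_i$ and to $\zeta_i$ on $J_i$ is continuous. It belongs to

$$\mathcal H:=\{\eta\in H^1_{\rm loc}(\mathbb R):\eta(s+N\pi)=(-1)^N\eta(s)\}.$$

The first variation of the area, as in [4, (2.3) and Remark 2.1], is $\dot a=-\sum\epsilon_ir_i\int_{I_i}\eta_i\,ds$, where the sum runs over the arcs. Differentiating again and using $\eta_i''+\eta_i=\epsilon_i\delta r_i$, we get

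$$\ddot a=-\sum\Big(\int_{I_i}(\eta_i''+\eta_i)\eta_i\,ds+\epsilon_ir_i\dot\beta_i\,\eta_i(\beta_i)-\epsilon_ir_i\dot\alpha_i\,\eta_i(\alpha_i)\Big).$$

Integrate by parts and insert (4.1). The boundary terms containing $\eta_i'$ cancel. The others add up to $\sum_i[\zeta_i\zeta_i']_{\beta_i}^{\alpha_{i+1}}$, where the terms at the endpoints of segments are zero. Since $\zeta_i''=-\zeta_i$, this yields

$$\ddot a=Q(\eta):=\int_0^{N\pi}(\eta'^2-\eta^2)\,ds.\tag{4.2}$$

The Fourier frequencies in $\mathcal H$ are $\omega=1+2j/N$, $j\in\mathbb Z$. Exactly $N-1=k-3$ of them satisfy $|\omega|<1$. So $Q$ has index $k-3$ on $\mathcal H$, and its kernel is spanned by $\cos s$ and $\sin s$. As $\eta$ depends linearly on the velocities, the first assertion follows.

Now let all sides be arcs. The map from velocities to $\eta$ is injective, so its image $\mathcal E$ has dimension $3k$. Let $\mathcal E'\subset\mathcal H$ consist of the functions that vanish at all $\alpha_i,\beta_i$ and have mean zero on every $I_i$. Its codimension is at most $3k$.

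For $\eta\in\mathcal E$, the function $\eta''+\eta$ is constant on each $I_i$ and zero on each $J_i$. Integration by parts then shows that $\mathcal E$ and $\mathcal E'$ are $Q$-orthogonal. Moreover, $Q$ is positive definite on $\mathcal E'$. This follows from Poincaré's inequality on $J_i$, whose length is less than $\pi$, and from Wirtinger's inequality on $I_i$, whose length is less than $2\pi$.

Consequently $\mathcal E\cap\mathcal E'=\{0\}$ and $\mathcal H=\mathcal E\oplus\mathcal E'$. So $Q$ has the same index and kernel on $\mathcal E$ as on $\mathcal H$. The functions $\cos s$ and $\sin s$ correspond to translations, which proves (i).

For (ii), take $\delta r_i=0$, so that $\dim\mathcal E=2k$, and drop the mean conditions from $\mathcal E'$. Orthogonality still holds. Positivity follows from Poincaré's inequality because now every interval is shorter than $\pi$. ∎

## 5. Applications.

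### 5.1. KKT points and the feasibility tolerance.

The stopping test in [4, (5.3)], written for the exact function $G$, asks that $G$ and $\nabla r+\lambda\nabla G$ be small. Below, $\nabla G$ is assumed to exist wherever it is written, and $P:=-\partial_rG\ge0$. In the nondegenerate planar setting of [4], $P$ is the length of the boundary of the union of the balls inside $A$. At an exact KKT point, $\nabla_{\boldsymbol x}G=0$ and $\lambda=1/P$.

**Theorem 5.1.** *Let $\bar w=(\bar{\boldsymbol x},\bar r)$ be simplicial, and let $\mathcal N$ be a convex neighborhood of $\bar w$ on which $G^{1/d}$ is convex.*

*(i) Let $w=(\boldsymbol x,r)$ be an interior point of $\mathcal N$ with $G(w)=\varepsilon>0$, $\nabla_{\boldsymbol x}G(w)=0$, and $P(w)>0$. Then, within $\mathcal N$, the point $\boldsymbol x$ minimizes $G(\cdot,r)$, and $w$ minimizes the radius subject to $G\le\varepsilon$. Every covering $(\boldsymbol x',r')\in\mathcal N$ satisfies*

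$$r'\ge r+\frac{d\,\varepsilon}{P(w)}.\tag{5.1}$$

*(ii) Suppose that $w_k=(\boldsymbol x_k,r_k)\to\bar w$, $G(w_k)\to0$, and $\nabla r+\lambda_k\nabla G(w_k)\to0$ for some $\lambda_k\in\mathbb R$. Then $\bar w$ is a local minimizer of (2.1).*

*(iii) If, in addition, $\nabla_{\boldsymbol x}G(w_k)=0$ for all $k$, then (5.1) is asymptotically exact:*

$$\bar r-r_k=(1+o(1))\,\frac{d\,G(w_k)}{P(w_k)}.$$

*Proof.* For $w$ interior to $\mathcal N$ with $G(w)>0$, and $w'\in\mathcal N$, convexity gives

$$G(w')^{1/d}\ge G(w)^{1/d}\Big(1+\frac{\nabla_{\boldsymbol x}G(w)\cdot(\boldsymbol x'-\boldsymbol x)-P(w)(r'-r)}{d\,G(w)}\Big).\tag{5.2}$$

All the assertions in (i) follow at once.

In (ii), $\bar w$ is a covering by continuity. We have $\lambda_kP(w_k)\to1$, so $P(w_k)>0$ for large $k$, and $\nabla_{\boldsymbol x}G(w_k)/P(w_k)\to0$. Also $G(w_k)>0$, since otherwise $w_k$ would minimize $G$ and the gradient would vanish. For any covering $w'\in\mathcal N$, inequality (5.2) gives

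$$r'\ge r_k+\frac{\nabla_{\boldsymbol x}G(w_k)\cdot(\boldsymbol x'-\boldsymbol x_k)}{P(w_k)}.$$

The right-hand side tends to $\bar r$.

For (iii), take a closed ball $X$ centered at $\bar{\boldsymbol x}$ and an open interval $I\ni\bar r$ with $X\times I\subset\mathcal N$. The function $\gamma(r):=\min_{\boldsymbol x\in X}G(\boldsymbol x,r)^{1/d}$ is convex and nonincreasing on $I$, and $\gamma(\bar r)=0$. By (5.2), for large $k$ we have $\gamma(r_k)=G(w_k)^{1/d}>0$, hence $r_k<\bar r$. Also by (5.2),

$$s_k:=-\gamma(r_k)\frac{P(w_k)}{d\,G(w_k)}$$

is a subgradient of $\gamma$ at $r_k$. Both $s_k$ and $-\gamma(r_k)/(\bar r-r_k)$ converge to the left derivative $\gamma'_-(\bar r)$. It suffices to show that this limit is nonzero.

By the proof of (ii), for each $\boldsymbol x\in X$ some $y\in\overline A$ is at distance at least $\bar r$ from all the centers. Since $A$ is convex and open, for $r<\bar r$ we get

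$$G(\boldsymbol x,r)\ge\mathrm{Vol}(A\cap B(y,\bar r-r))\ge c(\bar r-r)^d,$$

with $c>0$ independent of $\boldsymbol x$ and $r$. Thus $\gamma'_-(\bar r)\le-c^{1/d}$. ∎

The correction $d\lambda\varepsilon$ in (5.1) uses only quantities that the solver already returns. Convexity of $G$ alone would give $\lambda\varepsilon$, which by (iii) is too small by a factor $d$.

*Remark 5.2.* The function $\Phi^{1/d}$ of (3.4) is convex on all of $D$. So, if $\mathcal N$ is chosen with $G=\Phi$ on it, (5.2) also holds for every $w'\in D$ with $G(w')\ge\Phi(w')$, however far it is from $w$.

*Example 5.3.* Some restriction on the competitors is necessary. Let $A=(0,1)^2$, $m\ge2$, and $x_i=((2i-1)/(2m),1/2)$. Put $\bar r=\frac12(1+m^{-2})^{1/2}$. For $1/2<r\le\bar r$, each hole touches two disks and one side, or one disk and two sides. For $1/2<r<\bar r$, the exposed arcs of each circle are symmetric about its center, so $\nabla_{\boldsymbol x}G=0$. By Theorem 5.1(ii), $(\boldsymbol x,\bar r)$ is a local minimizer of (2.1). Its radius exceeds $1/2$, whereas the optimal radius is $O(m^{-1/2})$.

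### 5.2. Partial coverings by lattices.

For a periodic set $X\subset\mathbb R^d$, let $e(X,r)$ be the fraction of space missed by the balls of radius $r$ centered at $X$. In the plane, the hexagonal lattice minimizes $e$ at every radius among configurations of the same density [9]. In three dimensions, a one-parameter family containing the body-centered cubic lattice $A_3^*$ is analyzed in [13], and local optimality of the face-centered cubic lattice under a packing constraint is proved in [3].

Let $\Lambda=A_d^*$, $d\geq 2$, and let $R$ be its covering radius. We use three known facts.

- All vertices of the Voronoi tiling of $\Lambda$ are at distance $R$ from $\Lambda$, and each belongs to exactly $d+1$ cells [7].
- The symmetric group $\mathfrak S_{d+1}$ acts irreducibly on $\mathbb R^d$ by orthogonal maps preserving $\Lambda$ [7].
- For $d\le5$, $\Lambda$ gives the unique thinnest lattice covering, up to similarity; see [19] and the introduction of [11].

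**Theorem 5.4.** *There is $\delta=\delta(d)>0$ such that the following hold whenever $|r-R|<\delta$.*

*(i) Let $\det M=1$ and $\|M-I\|<\delta$ in operator norm. Let $u:\Lambda\to\mathbb R^d$ be periodic under $\kappa\Lambda$ for some integer $\kappa\ge1$, with $\sup\|u\|<\delta$. Then*

$$e(\{M\xi+u(\xi):\xi\in\Lambda\},r)\ge e(\Lambda,r).$$

*(ii) If $d\le5$, then $e(\Lambda',r)\ge e(\Lambda,r)$ for every lattice $\Lambda'$ with the same determinant as $\Lambda$.*

*Proof.* At radius $R$, the holes of $\Lambda$ are the Voronoi vertices, and each touches exactly $d+1$ balls. We repeat the argument of Section 3.4, with the sets $O_a$ and $S_a$ chosen periodically. After applying $M^{-1}$, the perturbed balls are ellipsoids uniformly close to the balls $B(\xi,R)$. Up to lattice translations, only finitely many conditions have to persist.

Hence there is $\delta$, independent of $\kappa$, with the following property. If $\|M-I\|$, $\sup\|u\|$, and $|r-R|$ are less than $\delta$, the uncovered set is the disjoint union of the cavities associated with the Voronoi vertices. By Theorem 2.1, the uncovered volume per center, $\varphi(M,u,r)$, is convex in $(M,u)$ on this range. When $\det M=1$, it equals $e\cdot\det\Lambda$.

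Rotating the configuration, we may assume that $M$ is symmetric and positive definite. This does not increase $\|M-I\|$. The function $\varphi$ is unchanged when $u$ is replaced by $u(\cdot+\xi)$ with $\xi\in\Lambda$, and a constant $u$ acts as a translation. Averaging over $\xi$ gives $\varphi(M,u,r)\ge\varphi(M,0,r)$.

Next, $\varphi(Z^{-1}MZ,0,r)=\varphi(M,0,r)$ for $Z\in\mathfrak S_{d+1}$. By irreducibility, the average of the symmetric matrices $Z^{-1}MZ$ is $\mu I$, where $\mu=\operatorname{tr}M/d\ge(\det M)^{1/d}=1$. Therefore

$$\varphi(M,0,r)\ge\varphi(\mu I,0,r)=\mu^d\varphi(I,0,r/\mu)\ge\varphi(I,0,r),$$

which proves (i).

Suppose that (ii) fails for every $\delta$. Then there are $r_k\to R$ and lattices $\Lambda_k$ of determinant $\det\Lambda$ with $e(\Lambda_k,r_k)<e(\Lambda,r_k)\to0$. The Voronoi cell of a lattice with a nonzero vector of length $\ell$ lies in a slab of width $\ell$, so its covered part has volume $O(\ell)$. The shortest vectors of the $\Lambda_k$ are therefore bounded away from zero.

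By Mahler's compactness theorem, a subsequence converges to a lattice $\Lambda_\infty$, and $e(\Lambda_\infty,R)=0$. By uniqueness of the thinnest covering, $\Lambda_\infty$ is congruent to $\Lambda$. Along this subsequence, $\Lambda_k$ is thus congruent to $M_k\Lambda$ with $\det M_k=1$ and $M_k\to I$. This contradicts (i). ∎

## 6. Conclusions and future works.

For a convex polytope, local nonconvexity of the uncovered volume can only come from holes with more than $d+1$ walls. In the plane, a nondegenerate simply connected hole with $k$ sides accounts for at most $k-3$ negative directions. These results concern the exact function $G$ and not its discretization. As Example 5.3 shows, they do not remove the need for a global search.

Three questions remain open. We do not know whether (2.2) holds for arbitrary linked families of open convex sets, since our proof needs a fan adapted to the intermediate family. We have not determined the equality cases of (2.2) for $d\ge3$. Finally, Theorem 2.3 suggests that a combinatorially simple hole in $\mathbb R^d$ that is homeomorphic to a ball and has $k$ spherical faces should have index $k-d-1$, which we have proved only in the plane.
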